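# Community Detection at the Kesten–Stigum Threshold in Constant-Degree Block Models with Nonlinear Line Graph Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In sparse stochastic block models with a fixed number of communities, the known polynomial-time detection algorithms need a signal-to-noise ratio strictly above the Kesten–Stigum threshold. We show that a nonlinear network on the non-backtracking line graph, combined with a search procedure, can succeed at the threshold and slightly below it. We consider constant-degree models with known parameters, equal expected degrees, and nontrivial eigenvalues of one sign. Each such model has an explicit cubic invariant $\chi$. If $\chi>1$, then at signal-to-noise ratio $1-\varepsilon$, for all small $\varepsilon\ge0$, communities can be detected in time $n^{O(1)}e^{O(\varepsilon^3n)}$ with an advantage independent of $\varepsilon$. This time is polynomial for $\varepsilon=O((\log n/n)^{1/3})$. The condition holds for degree-balanced planted partitions with five or more communities of any sizes, including planted 5-coloring at average degree exactly 16. The main tool is a moment estimate for non-backtracking networks of depth nearly $n^{1/3}$ on constant-degree graphs.

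## 1 Introduction

Chen, Li and Bruna (2019) introduced line graph neural networks, which pass messages along non-backtracking walks. On a planted 5-coloring problem just below the Kesten–Stigum (KS) threshold, their nonlinear network did better than both its linear version and belief propagation (BP). They asked whether such networks can enter the computational-to-statistical gap, or whether the gain disappears as the graphs grow.

At a fixed distance below the threshold, detection is conjectured to be hard. We prove that, for a large class of models, the boundary of this region is easy, and so is a window of width $(\log n/n)^{1/3}$ beneath it.

The mechanism uses both the line graph and the nonlinearity. At the threshold, a non-backtracking layer neither amplifies nor destroys weak information. A quadratic activation followed by a long linear filter multiplies that information by a constant, and $\chi>1$ allows this constant to exceed one. Random inputs supply a squared correlation of about $n^{-1/3}$, so $O(\log n)$ activations bring it to order one.

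The difficulty is that the filters are polynomially long while the graph has logarithmic diameter. Local tree approximations do not apply, and at constant degree neither does Gaussian conditioning.

**Summary of Main Contributions:**

- We define a line graph network with quadratic activations and explicit, untrained weights.
- For constant-degree models satisfying (H1) and (H2) below, with $\chi>1$, we use it inside a search procedure that detects communities at the KS threshold in polynomial time. At a small distance $\varepsilon$ below the threshold, the time is $n^{O(1)}e^{O(\varepsilon^3n)}$.
- We show that near the threshold, statistics of such networks with depth $T\le(n/\log n)^{1/3}$ and boundedly many activations concentrate around their values on a tree.

## 2 Problem setup

Fix a positive probability vector $\pi$ on $[q]$ and a symmetric nonnegative matrix $W$. Labels $\sigma_1,\dots,\sigma_n$ are drawn independently from $\pi$. Given the labels, each edge $uv$ is present independently with probability $dW(\sigma_u,\sigma_v)/n$. Let $V_a=\{v:\sigma_v=a\}$. A vertex set $\hat V$ has *advantage*
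$$\max_{a,b}\left(\frac{|\hat V\cap V_a|}{|V_a|}-\frac{|\hat V\cap V_b|}{|V_b|}\right).$$
Detection means achieving an advantage bounded away from zero with high probability (w.h.p.). For uniform $\pi$, this gives positive overlap in the usual sense.

Functions on $[q]$ carry the inner product of $L^2(\pi)$, and kernels act by $(Wf)(a)=\sum_b\pi_bW(a,b)f(b)$. We assume:

- **(H1)** $W\mathbf 1=\mathbf 1$, so all communities have the same expected degree.
- **(H2)** The nonzero eigenvalues of $W$ on centered functions have a common sign. The one of largest modulus, $\lambda$, satisfies $0<|\lambda|<1$.

The KS threshold is $d\lambda^2=1$. The kernel $J(a,b)=(W(a,b)-1)/\lambda$ is positive semidefinite with top eigenvalue 1. Let $\mathcal E$ be its top eigenspace, let $\Pi$ be the projection onto $\mathcal E$, and set $f\circ g=\Pi(fg)$. For an operator $M\succeq0$ on $\mathcal E$ with orthonormal eigenvectors $s_j$ and eigenvalues $m_j$, define
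$$H(M)=\frac12\sum_{j,k}m_jm_k\,(s_j\circ s_k)\otimes(s_j\circ s_k),\qquad \chi=\max_{M\succeq0,\ M\ne0}\frac{\operatorname{tr}(MH(M))}{\operatorname{tr}M^3}.$$
Running time counts arithmetic operations, comparisons and random draws.

## 3 Related works

Decelle et al. (2011) predicted the computational role of the KS threshold, and Krzakala et al. (2013) proposed the non-backtracking operator. Efficient detection for fixed $d\lambda^2>1$ is due to Massoulié (2014), Mossel, Neeman and Sly (2018), Bordenave, Lelarge and Massoulié (2015), and Abbe and Sandon (2018). The recent Bethe Hessian result of Dong and McKenzie (2026) also concerns the supercritical regime.

Below the threshold, exhaustive search succeeds for some parameters (Banks et al., 2016; Abbe and Sandon, 2018). Efficient algorithms can cross it when the number of communities grows polynomially (Chin et al., 2025). For fixed $q$, Sohn and Wein (2025) and Ding et al. (2025) give low-degree evidence of hardness below the threshold. Our result is consistent with hardness at each fixed $\varepsilon>0$.

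The origin of our condition is known. The expression $H(M)-M^2$ corresponds to the second-order term of BP near its uninformative fixed point. Sly (2011) used the sign of this term to show that the KS bound is not tight on trees for five or more symmetric states; see also Mossel, Sly and Sohn (2022). Lesieur, Krzakala and Zdeborová (2017) and Ricci-Tersenghi, Semerjian and Zdeborová (2019) used such expansions to predict discontinuous transitions. These works do not give an efficient algorithm at the threshold without side information.

Our proof borrows several ideas. Counting non-backtracking diagrams at scale $n^{1/3}$ follows Feldheim and Sodin (2010). Discarding walks on atypical subgraphs follows Friedman (2008) and Bordenave et al. (2015). Hopkins and Steurer (2017) validated candidates on held-out edges. Our search resembles that of Aldous and Vazirani (1994).

## 4 Line graph networks at criticality

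### 4.1 Choice of features

**Lemma 4.1.** *If $\chi>1$, there are an orthogonal decomposition $\mathcal E=\mathcal E_1\oplus\mathcal E_2$, a number $\chi'>1$, and an operator $M\succeq0$ with range $\mathcal E_1\ne0$, such that*
$$\mathcal E_1\circ\mathcal E_1\subseteq\mathcal E_1,\qquad \mathcal E_1\circ\mathcal E_2=0,\qquad H(M)\succeq\chi'M^2.$$

Fix this $M$, with eigenvectors $s_1,\dots,s_r$ and eigenvalues $m_1,\dots,m_r>0$. Regard $M$ and $H=H(M)$ as invertible operators on $\mathcal E_1$. The coefficients $c^i_{jk}=\frac12m_jm_k\langle s_i,H^{-1}(s_j\circ s_k)\rangle$ satisfy
$$\sum_{j,k}c^i_{jk}\,s_j\circ s_k=s_i,\qquad 2\sum_{j,k}\frac{c^i_{jk}c^{i'}_{jk}}{m_jm_k}=(H^{-1})_{ii'}.\tag{1}$$

### 4.2 Layers

Let $A$ be the adjacency matrix and $Z_{uv}=(A_{uv}-d/n)/(d\lambda)$. Because of the centering, states $y_{v\to u}\in\mathbb R^r$ live on all ordered pairs of distinct vertices. The linear, readout and quadratic layers are
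$$(By)_{v\to u}=\sum_{u'\ne u,v}Z_{vu'}y_{u'\to v},\qquad (Oy)_v=\sum_{u\neq v}Z_{vu}y_{u\to v},$$
$$(Sy)^i_{v\to u}=\sum_{j,k}c^i_{jk}\sum_{\substack{u',u''\ne u,v\\u'\ne u''}}Z_{vu'}Z_{vu''}\,y^j_{u'\to v}\,y^k_{u''\to v}.$$

Let $p^i_\tau$ be the probability distribution proportional to $e^{-m_it/\tau}$ on the integers $\sqrt\tau\le t\le C_0\tau$, and put $\bar p^i_\tau(j)=\sum_{t\ge j}p^i_\tau(t)$. The filter $F_\tau$ applies $\sum_tp^i_\tau(t)B^{t-1}$ to coordinate $i$.

Choose $\beta\in(0,1)$ and $\eta>0$ with $(1+\eta)^2\le\beta^2\chi'$. Choose $C_0$ large and $\varepsilon_1\in(0,1)$ small so that, for all large $\tau$,
$$e^{C_0\varepsilon_1}\Big[\frac{\tau^2}{m_i^2}\sum_tp^i_\tau(t)^2+\sum_{j\ge1}\bar p^i_\tau(j)^2\Big]\le(1+\eta)\frac{\tau}{m_i}.\tag{2}$$
This is possible because, without truncation, each term in the bracket is asymptotic to $\tau/(2m_i)$.

### 4.3 Blocks

A *block at scale $T$* has a constant number $L\ge1$ of activations. On input $Y\in(\mathbb R^r)^n$, it computes
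$$y^0_{v\to u}=Y_v,\qquad y^{l+1}=SF_{\beta^lT}\,y^l,\qquad x=OF_\tau y^L,\qquad\text{where }\tau=\beta^LT.$$
It then clips every entry of $x$ to $[-\tau,\tau]$.

## 5 Detection at and below the threshold

**Theorem 5.1.** *Assume (H1), (H2) and $\chi>1$. There are constants $c,C,\varepsilon_0>0$, depending only on $(\pi,W)$, with the following property. Let $d\lambda^2=1-\varepsilon$, where $\varepsilon=\varepsilon_n\in[0,\varepsilon_0]$. A randomized algorithm that is given the graph and $(\pi,W,d)$ runs in time $n^Ce^{C\varepsilon^3n}$ and w.h.p. returns a set of advantage at least $c$.*

**Corollary 5.2.** *Under the same assumptions, detection is possible in polynomial time when $d\lambda^2=1$, and more generally when $0\le1-d\lambda^2=O((\log n/n)^{1/3})$.*

The proof, in Appendix A, has three parts. First, we show that a block turns independent side information with signal of order 1 and variance of order $T^2$ into an estimate with the same signal and variance $O(\beta^LT)$.

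Second, we send this estimate across a held-out fraction of the edges, of order $1/T$. This produces side information with variance $O(\beta^LT^2)$, so the next block can run at scale $T/2$.

Third, we remove a dependence. The early blocks need almost every edge, including those that later stages hold out. We arrange that the side information has only polynomially many possible laws, and use reverse hypercontractivity to make failure rare enough for a union bound over them.

## 6 Examples

**Planted partitions.** Let $W(a,b)=1+\lambda(\mathbf 1_{a=b}/\pi_a-1)$, so that $\mathcal E$ consists of all centered functions. Take $M=s\otimes s$, where $s$ is the standardized indicator of a community of mass $p$. Then
$$\chi\ge\frac{(\mathbb Es^3)^2}{2}=\frac{(1-2p)^2}{2p(1-p)},$$
which exceeds 1 if $p(1-p)<1/6$. When $q\ge5$, the smallest community always qualifies.

**Planted coloring.** For five colors, $\lambda=-1/4$ and the threshold is $d=16$. The experiment of Chen et al. has $d=14.4$ and $n=400$, so $\varepsilon^3n=0.4$. It thus lies on the scale of our window, although an asymptotic theorem makes no prediction at that size.

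**Communities on a circle.** Let $\pi$ be uniform on $\mathbb Z_q$ with $q\ge10$. Let $W(a,b)=1+2\lambda\sum_{k=1}^3\cos(2\pi k(a-b)/q)$, with $0<|\lambda|\le1/6$. There are 18 ordered triples in $\{\pm1,\pm2,\pm3\}$ with sum zero, so $M=I$ gives $\chi\ge18/12$.

Some condition on the model is necessary. In the symmetric model, detection at the threshold is impossible for $q=2$ (Mossel, Neeman and Sly, 2015), and for $q=3,4$ at large degree (Mossel, Sly and Sohn, 2022).

## 7 Conclusions

Under (H1), (H2) and $\chi>1$, the computationally easy phase contains the KS threshold. Our constants are far from practical, and we do not show that training finds the algorithm. Open cases include models with eigenvalues of both signs, and models such as planted 4-coloring, where the second-order term vanishes. It would also be interesting to know whether the exponent $\varepsilon^3n$ is optimal.

## A Proof of Theorem 5.1

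Throughout, $n$ is large. We call $\sigma$ *balanced* if $\big||V_a|-\pi_an\big|\le n^{2/3}$ for all $a$. This holds w.h.p.

### A.1 Proof of Lemma 4.1

Let $M$ attain $\chi$ and put $D=\chi M^2-H(M)$. First-order optimality on the positive semidefinite cone gives $D\succeq0$ and $\operatorname{tr}(DM)=0$. So $D$ is supported on $\ker M$. Its quadratic form there is that of $-H(M)\preceq0$, and hence $D=0$.

We may therefore take a nonzero $M$ of maximal rank among those satisfying $H(M)\succeq\chi'M^2$ for some $\chi'>1$. Let $\mathcal E_1$ be its range, which lies in the range of $H(M)$. Let $P$ project onto the orthogonal difference of these two ranges. Then $H(M)\succeq cP$ for some $c>0$. For small $u>0$ and then small $t>0$,
$$H(M+tP)\succeq H(M)\succeq(1-u)\chi'M^2+ucP\succeq(1-u)\chi'(M+tP)^2.$$
Maximality forces $P=0$, so $\mathcal E_1\circ\mathcal E_1\subseteq\mathcal E_1$.

The self-adjoint maps $\mathsf L_jf=s_j\circ f$, for $s_j\in\mathcal E_1$, therefore preserve $\mathcal E_2=\mathcal E\ominus\mathcal E_1$. Now let $P$ project onto the orthogonal complement, in $\mathcal E_2$, of their common kernel. For some $c>0$ and small $t>0$,
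$$H(M+tP)\succeq H(M)+t\sum_jm_j\mathsf L_jP\mathsf L_j\succeq\chi'M^2+ctP\succeq\chi'(M+tP)^2.$$
Again $P=0$, which means $\mathcal E_1\circ\mathcal E_2=0$. ∎

### A.2 Walks in small subgraphs

In Sections A.2–A.5, $T$ is at least a large constant and at most $(n/\log n)^{1/3}$. The edge probabilities of $G$ are functions of the two labels, equal to $dW/n+O(n^{-2})$, and
$$1\le\rho:=1/(d\lambda^2)\le1+\varepsilon_1/T.$$
Put $w=1/(d|\lambda|)=\rho|\lambda|$. Then $\rho w$ is bounded away from 1. We have $|Z_e|\le w$ always, and $|Z_e|=O(1/n)$ on non-edges.

Call a graph *tame* if:

1. each subgraph on $v$ vertices has at most $(1+1/\sqrt{\log n})v$ edges;
2. each ball of radius $a$ has at most $\lambda^{-2a}\log^2n$ vertices.

Call $G$ *locally tame* if all its subgraphs with at most $n^{0.4}$ edges are tame.

**Lemma A.1.**

*(a) W.h.p., $G$ is locally tame.*

*(b) Let $\Gamma$ be a graph on $[n]$ with $O(T)$ edges such that $\Gamma\cap G$ is tame. Let $g(u,v)$ be the sum of $\prod|Z_e|$ over all non-backtracking walks in $\Gamma$ from $u$ to $v$, including the empty walk. Then $\|g\|\le\Lambda:=\log^9n$.*

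*Proof.* (a) Let $v\le n^{0.4}$ and $e=\lfloor(1+1/\sqrt{\log n})v\rfloor+1$. The expected number of subgraphs with $v$ vertices and $e$ edges is at most $C^v(v/n)^{e-v}$. These bounds sum to $o(1)$.

For balanced $\sigma$, expected degrees are at most $d'=\lambda^{-2}(1+O(n^{-1/3}))$. The sphere sizes $N_a$ around a vertex satisfy
$$\mathbb E[e^{tN_{a+1}}\mid N_0,\dots,N_a]\le e^{d'(e^t-1)N_a}.$$
Iterating gives $\mathbb E\exp(cN_a/d'^a)\le C$. A union bound proves property 2 for $a=O(\log n)$, and for larger $a$ it is trivial.

(b) Let $U=\Gamma\cap G$ and $k=\lfloor\sqrt{\log n}/10\rfloor$. We dismantle $U$, giving each vertex at most one parent. Delete isolated vertices. Delete any vertex of degree one, making its neighbor its parent. Delete any cycle component, assigning parents cyclically.

When none of these steps applies, the remaining graph, with $v$ vertices and $e$ edges, consists of at most $3(e-v)$ paths between vertices of degree at least three. By property 1, one path contains $2k$ consecutive vertices of degree two. Declare their middle edge *cut*, let parents point away from it along both halves, and delete these $2k$ vertices. Continue until nothing remains.

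Let $P(u,v)=1$ if $v$ is the parent of $u$, and $0$ otherwise. Since $\|P^a\|^2$ is the largest number of $a$-th preimages of a vertex, it is at most $\min(\lambda^{-2a}\log^2n,\,CT)$. Using $w/|\lambda|=\rho$, we get
$$f:=\sum_{a\ge0}w^a\|P^a\|\le C\log^2n.$$
A non-backtracking walk avoiding cut edges takes $a$ steps to parents and then $b$ steps to children. The weight matrix of these walks therefore has norm at most $f^2$.

The deleted half-paths are disjoint. Hence $P^{k-1}$ is injective on endpoints of cut edges, and a nonempty walk of the above kind between two such endpoints has $\max(a,b)\ge k$. The weight matrix of those walks has norm at most $2w^{k-1}f^2\le1/2$. Successive cut edges in a non-backtracking walk are separated by such a walk. Summing a geometric series, walks in $U$ contribute norm at most $f^2+2f^4$.

Finally, the weight matrix of $\Gamma\setminus U$ has norm $O(T/n)$. A second geometric series accounts for these edges. ∎

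### A.3 Moments of long diagrams

An *input* is a family $Y_v\in\mathbb R^r$ that, given $\sigma$, is independent over $v$ and independent of $G$. The law of $Y_v$ depends only on $\sigma_v$. We require its conditional moments of each order $k\ge1$ to be $O_k(T^{2k-2})$.

A *diagram* is a fixed finite tree whose edges are called *legs*. Each of its vertices is either a *fork*, of degree three, or a *terminal*, of degree one, two or four. Terminals of degree four are *heavy*. Each terminal carries a *mark*, which is a coordinate of $Y$ or a bounded function of the label. Heavy terminals carry only the latter kind.

An *embedding* maps each leg to a non-backtracking walk in the complete graph, of length between 1 and $CT$, consistently at the endpoints. The three walks at a fork must leave it along distinct edges. Given a coefficient $\omega$ that depends only on the lengths, with $|\omega|\le1$, put
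$$Q=\sum_{\text{embeddings}}\omega\prod_{\text{steps }e}Z_e\prod\text{marks},\qquad \Xi=nT^{2t-h-3}.$$
Here $t$ is the number of terminals and $h$ the number of heavy ones.

Set $W_1=J$, and $W_m=d(d\lambda)^{-m}W$ for $m\ge2$. The *tree term* $\mu$ is a sum over embeddings whose image is a tree, taken up to renaming vertices. Each contributes the expectation, over labels and inputs, of
$$\omega\prod_{uv}W_{m_{uv}}(\sigma_u,\sigma_v)\prod\text{marks},$$
where $m_{uv}$ is the number of traversals of the image edge $uv$.

**Lemma A.2.** *The quantity $n\mu/\Xi$ is a polynomial, with bounded degree and coefficients, in the conditional input moments, where moments of order $k$ are divided by $T^{2k-2}$. Moreover,*
$$\mathbb E\big[(Q-n\mu)^2\,\mathbf 1\{G\text{ locally tame}\}\big]\le C\,(T^3/n+n^{-1/2})\,\Xi^2.$$

*Proof.* Call an edge *repeated* in an embedding if that embedding traverses it at least twice. Define $\tilde Q$ by keeping only the terms whose repeated edges, intersected with $G$, form a tame graph. Then $\tilde Q=Q$ when $G$ is locally tame. It suffices to prove the first assertion and, for $k=1,2$,
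$$\mathbb E\tilde Q^k=(n\mu)^k+O(T^3/n+n^{-1/2})\,\Xi^k.\tag{3}$$

*Step 1: power counting.* Let $\Gamma$ be the union of the images of $k$ embeddings, and let $z=e(\Gamma)-v(\Gamma)\ge-k$. Its *nodes* are the $\ell$ distinct images of terminals and all other vertices of degree at least three. Fork images are nodes, and every non-node has degree two. The nodes divide $\Gamma$ into $E$ *segments*, and each leg traverses whole segments. Counting degrees gives
$$E=3z+2\ell-\sum_{\text{terminal nodes}}(\deg-1)-\sum_{\text{other nodes}}(\deg-3).$$

A segment is *pendant* if it has an endpoint of degree one. Let $h'$ count the heavy terminals that share their image with no other terminal. If such an image has degree one, its segment is a *stem*. A stem is traversed at least four times, and distinct heavy terminals have distinct stems.

Put $E_0=3z+2\ell-h'$. The degree count shows that the number of non-stem segments is $E_0-D$, where
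$$D\ge0,\qquad\sum_{v:\deg v\ge4}\deg v\le4D.\tag{4}$$
A node holding $i$ non-heavy terminals contributes a conditional moment of size $O(T^{\max(2i-2,0)})$. Checking node by node,
$$T^{2\ell-h'}\,\Big|\mathbb E\Big[\prod\text{marks}\,\Big|\,\sigma\Big]\Big|\le CT^{k(2t-h)}.\tag{5}$$

*Step 2: forests.* If $z=-k$, the images are disjoint trees with boundedly many leaves. They are tame, and there are boundedly many patterns apart from the segment lengths. For bounded $m$,
$$\mathbb E[Z_e^m\mid\sigma]=(W_m+O(1/n))/n.$$
Powers of $W_m$ up to order $CT$ are bounded, and they decay geometrically if $m\ge3$. So the lengths of a stem sum to a weight $O(1)$, while each other segment has $O(T)$ possible lengths. With (5), this proves the first assertion. Replacing falling factorials by powers of $n$, these terms contribute $(n\mu)^k+O(T^2/n)\Xi^k$ to (3).

*Step 3: embeddings with a given image.* Fix $\Gamma$ and the positions of the terminals. Let $s$ be the number of non-pendant segments of length at most $\log^2n$, and call their endpoints *busy*.

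Order and orient the legs. Within one embedding, call a traversal of a segment a *strand* if it is among the first two traversals of that segment, or is the first or last traversal in its leg. Every traversal of a pendant segment is a strand. Fix the number of strands on each segment and the strand ends at which legs begin and end. There are at most $C^E$ choices, and they determine which segments are repeated.

A segment traversed exactly once in total does not affect the tameness indicators. Given the labels of the nodes, it integrates to $O(n^{-\text{length}})$, because powers of $J$ are bounded. On all other segments we take absolute values. Their weight is at most the product of

- $Z_e^2$ for each edge;
- $w^2$ for each edge of a stem;
- $|Z_e|$ for each step outside the strands.

We sum the last factor over one embedding. The embedding is determined by a perfect matching of the remaining strand ends, together with a connecting walk for each matched pair. These walks are non-backtracking and lie in the repeated non-pendant segments. The sum is therefore at most the hafnian of the matrix $(g(v_i,v_j))$, where $v_i$ is the node of end $i$ and $g$ is the matrix of Lemma A.1(b) for those segments.

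If a node $u$ is not busy, every nonempty connecting walk from it begins with a long segment. So $g(u,v)\le\mathbf 1_{u=v}+n^{-2}$ for all nodes $v$. Let $n_v$ be the number of ends at $v$. Divide the row and column of each end at $v$ by $\sqrt{n_v}$, and also by $\sqrt\Lambda$ if $v$ is busy. The resulting matrix has norm at most 2.

A nonnegative symmetric $N\times N$ matrix $X$ satisfies
$$\operatorname{haf}(X)^2\le\operatorname{per}(X)\le\|X\|^N.$$
The first inequality identifies pairs of matchings with permutations having only even cycles. The second writes the permanent as the quadratic form of $X^{\otimes N}$ at a unit symmetric tensor. Using (4), our sum is at most
$$C^E\Lambda^{C(s+D)}\prod_vn_v^{n_v/2}.$$

Now $n_v\le\deg v+u_v+u'_v+c_v\le C\deg v$. Here $u_v$ and $u'_v$ count the repeated edges at $v$ that are inside and outside $G$, and $\sum c_v=O(1)$. Tameness gives $u_v\le\Lambda$, and so
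$$(\deg v)^{u_v}\le e^{\deg v}\,u_v!\le e^{\deg v}\Lambda^{\deg v}.$$
We need this only when $\deg v\ge4$, where (4) applies. Over both embeddings, the exponents $u'_v$ cost at most $CT^2$ for each repeated non-edge at an end of a segment. This is harmless, since $T^2Z_e^2=O(1/n)$ on non-edges.

Finally, $\prod Z_e^2$ along a segment has conditional expectation $O(n^{-\text{length}})$ given its end labels, because $W_2=\rho W$. Also $(\deg v)^{\deg v}\le e^{\deg v}(\deg v)!$. Apart from the marks, the total contribution of $\Gamma$ is thus at most
$$C^E\,\Lambda^{C(s+D)}\,n^{-e(\Gamma)}\prod_{\text{nodes}}(\deg v)!\prod_{\text{stems}}w^{2\cdot\text{length}}.\tag{6}$$

*Step 4: summing over images.* Fix $z$ and which terminals coincide, and put $y=z+3$. Then $E_0=3y+O(1)$ and $y=O(T)$. There are $E-z$ nodes, and at most $C^y$ degree sequences. For given degrees, pairing half-edges bounds the number of images by
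$$n^{v(\Gamma)}\frac{(2E-1)!!}{(E-z-\ell)!\,\prod(\deg v)!}\le\frac{C^yy^z\,n^{v(\Gamma)}}{\prod(\deg v)!}$$
for each list of segment lengths.

Put $j=s+D$. The total length is $O(T)$, so summing over lengths, with the stem weights, gives at most $C^y\Lambda^sT^{E_0-j}/(E_0-j)!$. Combine this with (5) and (6), and sum over $j$. The terms with a given $z$ contribute at most
$$\Xi^k\,C^y\,(T^3/n)^{z+k}\;y^{-2y}\,(1+\Lambda^Cy/T)^{E_0}.$$

If $T\ge n^{0.1}$, then $1+\Lambda^Cy/T\le Cy^{0.1}$, as one sees by treating $y\le\sqrt T$ and $y>\sqrt T$ separately. The sum over $z>-k$ is then $O(T^3/n)\Xi^k$. If $T<n^{0.1}$, the last factor is at most $\Lambda^{Cy}$, and the sum is $O(n^{-1/2})\Xi^k$. This proves (3). ∎

### A.4 One block

For $x\in\mathbb R^n$, let $\|x\|_p^p=n^{-1}\sum_v|x_v|^p$, and define its *profile* by
$$[x](a)=\frac1{\pi_an}\sum_{v\in V_a}x_v.$$
Write $|f|_J^2=\langle f,Jf\rangle$. The squared *distance* between two $r$-tuples of vectors is $\sum_i|[x^i-x'^i]|_J^2$.

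A tuple is *$\tau$-regular* if $\|x^i\|_\infty\le\tau$ and $\|x^i\|_4\le C_1\sqrt\tau$ for all $i$. A regular tuple is *good* if $\sum_i|[x^i]-s_i|_J^2\le\delta^2$. It is *excellent* if this sum is at most $\delta^2/16$.

An input law with conditional means $b_i(a)=\mathbb E[Y_v^i\mid\sigma_v=a]$ is *admissible at scale $T$* if
$$|Y_v^i|\le T^2,\qquad\mathbb EY_vY_v^\top\preceq T^2M^{-2},\qquad\|b_i-s_i\|\le\delta^{3/4},\qquad\|\Pi_1b_i-s_i\|\le\delta^2,$$
where $\Pi_1$ projects onto $\mathcal E_1$. Such laws satisfy the moment bounds of Section A.3.

**Lemma A.3.** *There is a constant $C_1$, independent of $L$, with the following property. Fix $L$, then $\delta$ small, then $T_*$ large, and let $T\ge T_*$. Outside an event of probability $O(T^3/n+n^{-1/2})$, if $G$ is locally tame, then for every admissible law the block output is excellent with probability at least $1/2$, conditionally on $(\sigma,G)$.*

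*Proof.* We first compute the tree terms of the unclipped output. Implicit constants may depend on $L$ unless stated otherwise.

A *shape* is a rooted tree whose root has one child, whose other vertices have at most two children, and whose leaves carry coordinates of $Y$. Coordinate $i$ of $OF_{\beta^lT}y^l$ is the embedding sum of a linear combination $X_l^i$ of shapes. Its first leg has length law $p^i_{\beta^lT}$. That leg ends in $Y^i$ if $l=0$. Otherwise it ends in a fork with branches $(X^j_{l-1},X^k_{l-1})$, weighted by $c^i_{jk}$.

For shapes joined at their roots, let $\mu(X,X',\dots)$ be the tree term as a function of the root label, extended multilinearly. In a tree image, each shape embeds injectively and preserves depth. So $\mu$ obeys the following recursion. Partition the edges descending from the current vertex according to their images, keeping the two branches of a fork apart. Apply $W_m$ to each class of size $m$, multiply, and sum over partitions.

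*Means.* Every $\mu(X)$ is bounded and centered. A leg of length $t$ applies $J^t=\Pi+O(e^{-ct})$. After the first filter, the mean is $s_i+e_i+O(\delta^2)$ with $e_i\in\mathcal E_2$ and $\|e_i\|\le\delta^{3/4}$. Since $\mathcal E_1\circ\mathcal E_2=0$, identity (1) gives, for large $T$,
$$\mu(X_L^i)=s_i+O(\delta^{3/2}).\tag{7}$$
For the higher moments, we formally replace $b_i$ by $s_i$. By Lemma A.2, this changes the final fourth moment by $O(\delta^{3/4}T^2)$, which is at most $\tau^2$ for small $\delta$.

*Covariances.* Put $\operatorname{cov}(X,X')=\mu(X,X')-\mu(X)\mu(X')$. Suppose the first legs have lengths $t$ and $t'$, and let $u=\min(t,t')$. Write $X^{(j)}$ for $X$ with its first leg shortened by $j$. The recursion gives
$$\operatorname{cov}(X,X')=\sum_{j=1}^{u-1}(\rho W)^j\big[\mu(X^{(j)})\mu(X'^{(j)})\big]+(\rho W)^u\Phi.\tag{8}$$
The function $\Phi$ depends on what meets at depth $u$.

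- For two leaves, it is a conditional second moment of $Y$.
- For exactly one leaf, it is $O(1)$.
- For a fork $(X_1,X_2)$ and an unfinished leg $X''$, it is $\mu(X_1)\operatorname{cov}(X_2,X'')+\mu(X_2)\operatorname{cov}(X_1,X'')+O(1)$.
- For two forks, writing $v_{ab}=\operatorname{cov}(X_a,X'_b)$, it is $v_{11}v_{22}+v_{12}v_{21}+O(1+\sum|v_{ab}|)$.

We record two consequences.

(i) If $u\ge\sqrt\tau/2$, then $\operatorname{cov}(X,X')$ is constant up to $O(1)$. Indeed, $W^j$ converges geometrically to averaging, and $\Phi$ is polynomially bounded in $T$.

(ii) Suppose all leg lengths are independent with point masses $O(1/T)$, except that one of the two first legs may be fixed. Then $\mathbb E\|\operatorname{cov}(X,X')\|_\infty=O(T)$. This follows by induction on the number of legs. The sum in (8) is $O(T)$. The event $t=t'$ has probability $O(1/T)$, and given it $\mathbb E\|\Phi\|_\infty=O(T^2)$. Given $t\ne t'$, the induction hypothesis yields $\mathbb E\|\Phi\|_\infty=O(T)$.

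Now apply (8) to $X^i_l$ and $X^{i'}_l$. If $|t-t'|\ge\sqrt\tau$, the last term is $O(1)$, by (i) and because the means are centered. The range $0<|t-t'|<\sqrt\tau$ has probability $O(T^{-1/2})$, so it contributes $O(\sqrt T)$ by (ii). Induction on $l$ gives
$$\operatorname{cov}(X_l^i,X_l^{i'})=V_l^{ii'}+O(\sqrt T),$$
where $\Sigma_0=\mathbb EY_vY_v^\top$ and, with filters at scale $\beta^lT$,
$$V_l^{ii'}=\Sigma_l^{ii'}\sum_t\rho^tp^i(t)p^{i'}(t)+\mathbf 1_{i=i'}\sum_j\rho^j\bar p^i(j)^2,$$
$$\Sigma_{l+1}^{ii'}=2\sum_{j,k,j',k'}c^i_{jk}c^{i'}_{j'k'}V_l^{jj'}V_l^{kk'}.$$
Both maps preserve positive semidefiniteness and its order. By (2), the bound $\Sigma_l\preceq(\beta^lT)^2M^{-2}$ implies $V_l\preceq(1+\eta)\beta^lTM^{-1}$. Then (1) gives
$$\Sigma_{l+1}\preceq(1+\eta)^2(\beta^lT)^2H^{-1}\preceq(\beta^{l+1}T)^2M^{-2}.$$
Therefore $V_L\preceq(1+\eta)\tau M^{-1}$.

*Fourth moments.* For $j\le\sqrt\tau/2$, let $\mu_k^{(j)}$ be the tree term of $k$ copies of $X_L^i$, each shortened by $j$. The preceding computation also gives $|\mu_1^{(j)}|\le C'$ and $|\mu_2^{(j)}|\le C'\tau$. Here $C'$ is independent of $L$ once $T_*$ is large. Moreover,
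$$\mu_k^{(j)}=\sum_{\text{partitions of }[k]}\ \prod_{\text{classes }I}W_{|I|}\,\mu_{|I|}^{(j+1)}.$$
The operators $W_3$ and $W_4$ contract the supremum norm by at least the factor $\rho w<1$. We start from a polynomial bound at $j=\lfloor\sqrt\tau/2\rfloor$. This gives $|\mu_3^{(j)}|\le C''\tau$ for $j\le\sqrt\tau/4$, and then
$$|\mu_4^{(0)}|\le C''\tau^2,\tag{9}$$
with $C''$ independent of $L$.

*Uniformity.* Apply Lemma A.2 to $[x^i](a)$ and $\|x^i\|_4^4$. Each leg has weight $O(1/T)$, so the scales of these two statistics are $1$ and $T^2$.

Given $(\sigma,G)$, their mean squared deviations from the tree terms are polynomials of bounded degree in boundedly many moments of the input law $\Theta$. On admissible laws, such polynomials form a space of bounded functions, of bounded dimension $k$. Choose deterministic laws $\Theta_1,\dots,\Theta_k$ whose evaluation determinant is at least half the supremum in absolute value. Cramer's rule gives
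$$\sup_\Theta|f(\Theta)|\le2\sum_j|f(\Theta_j)|$$
for every $f$ in the space. So Lemma A.2 still holds with the supremum over $\Theta$ inside the expectation over $(\sigma,G)$.

Markov's inequality, (7) and (9) now give the required profile and fourth moment. Clipping changes the profile by $O(\|x^i\|_4^4/\tau^3)=O(1/\tau)$. ∎

### A.5 Starting from noise

Let $R$ be the symmetric matrix of the map that lifts a vector to edge states, applies the filter $p^1_\tau$, and reads out. Put $\psi=\sum_j\rho^j\bar p_\tau^1(j)^2\asymp\tau$ and $N=n/\tau^3$. A *restart* consists of $r$ independent vectors $\sqrt{n/(N\psi)}\,Rg$, with $g$ standard Gaussian, clipped to $[-\tau,\tau]$.

**Lemma A.4.** *Increase $C_1$ if needed, independently of $L$, and let $\tau$ be large. Then w.h.p. one of $\lceil e^{(r+1)N}\rceil$ restarts is good.*

*Proof.* Identify a function $f$ on $[q]$ with the vector $(f(\sigma_v))_v$. Apply Lemma A.2 with $T=\tau$, using (8) for the first estimate and the input $\tau g$ for the last. W.h.p., for $f,f'$ in a fixed basis,
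$$n^{-1}(Rf)^\top Rf'=\psi\langle\Pi f,\Pi f'\rangle+O(1)+o(\tau),$$
$$\|RRs_i\|_4^4\le C\tau^6,\qquad\mathbb E_g\|Rg\|_4^4\le C\tau^{-2}.$$
The last two diagrams each have one heavy terminal. They have, respectively, nine terminals and eight legs, and five terminals and four legs.

Let $u$ be the Euclidean unit vector along $Rs_i$. The event $g^\top u\in[\sqrt N,\sqrt N+1]$ has probability at least $e^{-N}$. Given this event, we can write $g=g'+(\sqrt N+O_{\mathbb P}(1))u$ with $g'$ standard Gaussian. The unclipped vector $x$ then satisfies
$$\langle[x],f\rangle=\frac{g^\top Rf}{\sqrt{nN\psi}}=\langle s_i,f\rangle+O(1/\tau)+o_{\mathbb P}(1).$$
With conditional probability at least $3/4$, it also satisfies
$$\|x\|_4\le C\tau\Big(\|Rg'\|_4+\sqrt{N/(n\tau)}\,\|RRs_i\|_4\Big)\le C\sqrt\tau.$$
So each restart is good with probability at least $(e^{-N}/2)^r$, and $N\to\infty$. ∎

### A.6 The algorithm

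**Splitting the edges.** The algorithm orients each edge at random. We analyze it in a Poisson model. Each ordered pair $(u,v)$, including $u=v$, carries an independent Poisson number of arcs with mean $p/(2(1-p))$, where $p=dW(\sigma_u,\sigma_v)/n$. Given $\sigma$, conditioning on the absence of loops and multiple edges recovers the original model. This event has probability bounded below, so statements that hold w.h.p. transfer. On a multigraph, the networks use the underlying simple graph.

For constants $K$ and $c_0\le1$ fixed below, set
$$T_0=\min\Big(\frac{\varepsilon_1}{4\varepsilon},\ c_0\Big(\frac n{\log n}\Big)^{1/3}\Big),\quad T_j=2^{-j}T_0,\quad\tau_j=\beta^LT_j,\quad\theta_j=\frac{\varepsilon_1}{16KT_j}.$$
Let $j_*$ satisfy $T_*\le T_{j_*}<2T_*$. For small $\varepsilon_0$, we have $j_*\ge1$.

Assign the arcs independently to disjoint *reserves*. Reserve $j<j_*$ has $K$ *parts*. Each part consists of a *transfer set* and a *test set*, each receiving an arc with probability $\theta_j$. Reserve $j_*$ is a single test set, with probability $\theta_{j_*}$.

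Let $G_j$ consist of the arcs outside reserves $0,\dots,j$. With its own degree parameter, $G_j$ satisfies the assumptions of Section A.2 at scale $T_j$. Tuples at *stage $j$* are computed on $G_j$, and their regularity refers to $\tau_j$. Stage 0 consists of the restarts of Lemma A.4.

**Candidates.** Given a stage-$j$ tuple $x$, do the following for each part of reserve $j$.

Let $\xi_v$ be the tail of a uniformly chosen transfer arc into $v$, or $\varnothing$ if there is none. Let $\nu_0$ be the law that gives a uniform vertex with probability $\theta_j$ and $\varnothing$ otherwise. A *noisy copy* $\xi'$ replaces each $\xi_v$, independently with probability $1/2$, by a sample from $\nu_0$.

A *dictionary* $\phi$ is an $r$-tuple of functions on $[n]\cup\{\varnothing\}$. Each is a combination of $q+1$ indicators of vertex sets, with coefficients in $n^{-2}\mathbb Z\cap[-n,n]$. Each set is an initial or final interval in the ordering of the vertices by some $x^i$, with ties broken by index.

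For every dictionary and each of polynomially many noisy copies, run the block at scale $T_{j+1}$ on $G_{j+1}$, with input $Y_v=\phi(\xi'_v)$. The outputs are the *candidates*. All branches of the search use the same $\xi$ and the same noisy copies.

For a fixed dictionary, the law of $Y$ given $\sigma$ is a product law. It is determined by the coefficients and by the number of vertices of each community in each atom generated by the $r(q+1)$ sets. We call these data the *type*. The numbers of dictionaries and of types are both at most $n^{\alpha_1}$, where $\alpha_1$ depends only on $q$.

**Children.** Let $z$ be a centered vector with $\|z\|_\infty=O(\tau_j)$ and $\|z\|_2=O(\sqrt{\tau_j})$, independent of the test set given $\sigma$. The statistic
$$\frac{2}{\theta_jnd\lambda}\sum_{\text{test arcs }u\to v}z_uz_v\tag{10}$$
has mean $|[z]|_J^2+O(\tau_j/n)$. Its variance and its summands are both $O(\tau_j^2/(\theta_jn))$. By Bernstein's inequality, it achieves any fixed accuracy except with probability $2\exp(-cn/T_j^3)$.

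Use (10) to estimate all squared distances among the regular candidates and the zero tuple. Keep the candidates whose estimated squared distance to zero is at most $2r+1$. From these, greedily choose a maximal set whose estimated squared distances all exceed $\delta^2/4$.

If every estimate is accurate to $\delta^2/16$, a packing bound shows that this set has at most a constant number $K_0$ of elements. We stop at $K_0$ in any case. The chosen tuples are *children* of $x$. When the estimates are accurate, an excellent candidate is within distance $\sqrt5\,\delta/4$ of a child, and that child is good.

**Output.** Among all coordinates of the tuples reached at stage $j_*$, choose the vector $x$ whose centered version maximizes (10) on the last reserve. Put each $v$ in $\hat V$ independently with probability $(1+x_v/\tau_{j_*})/2$.

Since $j_*=O(\log n)$, the running time is
$$e^{O(n/T_0^3)}(KK_0)^{j_*}n^{O(1)}\le n^Ce^{C\varepsilon^3n}.$$

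### A.7 Correctness

For balanced $\sigma$, the law $\nu_a$ of $\xi_v$ given $\sigma_v=a$ satisfies
$$\nu_a(u)=\frac{\kappa\theta_j}{n}\big(W(a,\sigma_u)+O(n^{-1/3})\big),\qquad\kappa=\frac{1-e^{-\theta_jd/2}}{\theta_j}\asymp1.\tag{11}$$
In particular $\nu_a\le C\nu_0$, where $C$ depends only on the model.

**Lemma A.5.** *Let $L$ be large in terms of $K$, and let $\delta$ be small. If $\sigma$ is balanced and $x$ is a fixed good stage-$j$ tuple, some dictionary gives a law that is admissible at scale $T_{j+1}$.*

*Proof.* Write $\theta=\theta_j$ and $\tau=\tau_j$. Goodness gives $J[x^i]=s_i+O(\delta)$. Center the vectors $x^i$, apply a suitable matrix $I+O(\delta)$, and multiply by $2/(\kappa\theta\lambda)$. This gives centered vectors $z^i$ such that $\frac12\kappa\theta W[z^i]$ equals $s_i+O(\delta)$ and has $\mathcal E_1$-component exactly $s_i$. By (11), any functions with the same profiles as the $z^i$ give admissible means.

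Assign to a vertex set $F$ the cost $\sqrt{|F|/n}+\tau^{-1/2}$. We have
$$x^i=\int_0^\tau\big(\mathbf 1\{x^i>t\}-\mathbf 1\{x^i<-t\}\big)\,dt.$$
The fourth moment bound then expresses $z^i$ as a combination of allowed indicators with total cost at most $C\sqrt\tau/\theta$. Here each cost is weighted by the absolute value of its coefficient.

Carathéodory's theorem for cones in $\mathbb R^{q+1}$ gives a combination $\phi^i$ of at most $q+1$ indicators with the same profile and the same total cost. Hence $\|\phi^i\|_2\le C\sqrt\tau/\theta$, and its coefficients have absolute sum at most $C\tau/\theta$. It follows that both $|Y_v^i|$ and $\mathbb E|Y_v^i|^2$ are at most
$$C\tau/\theta\le C'K\beta^LT_{j+1}^2,$$
with $C'$ independent of $K$ and $L$. This suffices for large $L$. Rounding the coefficients has negligible effect. ∎

We use Corollary 1.11 of Mossel, Oleszkiewicz and Sen (2013). On a finite product probability space, let $\mathsf N$ resample each coordinate independently with probability $\gamma$. Then $\|\mathsf Nf\|_{p'}\ge\|f\|_p$ for positive $f$, whenever $p'<p<1$ and $1-\gamma\le(1-p)/(1-p')$.

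**Lemma A.6.** *There is $p>0$, depending only on the model, with the following property. Given balanced $\sigma$, suppose that $\xi'$ lies in a set $\mathcal A$ with probability at least $1/2$. Then, with probability at least $1-3/n$, one of $\lceil n^{1+1/p}\rceil$ noisy copies of a single $\xi$ lies in $\mathcal A$.*

*Proof.* The law of $\xi'_v$ is $\nu'_a=(\nu_a+\nu_0)/2$. By (11), every row of the channel $\xi_v\mapsto\xi'_v$ dominates $\gamma\nu'_a$, for a constant $\gamma\in(0,1)$. So this channel factors into a channel taking $\nu_a$ to $\nu'_a$, followed by resampling with probability $\gamma$.

Take $p=\gamma/2$ and $p'=-p$, and let $f$ decrease to $\mathbf 1_{\mathcal A}$. Jensen's inequality and the cited result give
$$\mathbb E\big[\mathbb P(\xi'\in\mathcal A\mid\xi)^{-p}\big]\le\mathbb E(\mathsf N\mathbf 1_{\mathcal A})^{-p}\le2.$$
Thus $\mathbb P(\xi'\in\mathcal A\mid\xi)\ge n^{-1/p}$ except with probability $2/n$. When this holds, all copies miss $\mathcal A$ with probability at most $e^{-n}$. ∎

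We use this number of noisy copies. Each part then has at most $n^{\alpha_2}$ candidates, where $\alpha_2=\alpha_1+2+1/p$. Set $K=\lceil\alpha_1+\alpha_2+3\rceil$. Next choose $L$, $\delta$ and $T_*$, in that order. Then choose $c_0$ so small that each squared-distance estimate misses accuracy $\delta^2/16$ with probability at most $n^{-2\alpha_2-2}$. The constant $\varepsilon_0$ is chosen last.

Let $\mathcal D_j$ be generated by $\sigma$, the arcs outside reserves $0,\dots,j$ with their assignments, and the random choices used with later reserves. Thus $\mathcal D_j\subseteq\mathcal D_{j-1}$. Below, reserve $j$ includes the random choices used with it. Given $\sigma$, it is independent of $\mathcal D_j$.

**Lemma A.7.** *W.h.p., the search reaches a good tuple at stage $j_*$.*

*Proof.* Call a good tuple *winning* if it is at stage $j_*$ or has a winning child. Call an input for stage $j+1$ a *trap* if its output is good but not winning. The set of these traps is determined by $\mathcal D_j$.

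For $j<j_*$, let $\mathcal G_j\in\mathcal D_j$ be the event that:

- $\sigma$ is balanced;
- on $G_{j+1}$, every admissible law gives an excellent output with conditional probability at least $1/2$;
- for every type, a fresh input of that type is a trap with probability at most $n^{-\alpha_2-1}$, given $\mathcal D_j$.

Suppose $x$ is independent of reserve $j$ given $\mathcal D_j$. We claim that
$$\mathbb P(\mathcal G_j,\ x\text{ is good but not winning})\le(5/n)^K.\tag{12}$$
Condition on $\mathcal D_j$ and $x$, with $\mathcal G_j$ holding and $x$ good, and consider one part. By Lemmas A.5 and A.6, it has an excellent candidate except with probability $3/n$. None of its inputs is a trap, except with probability $1/n$. All its estimates are accurate, except with probability $1/n$. When these three events hold, the part yields a good child, and this child is winning. The $K$ parts are conditionally independent, which proves (12).

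For $j\ge1$, apply (12) to the output on $G_j$ of a fresh input of a fixed type. Markov's inequality and a union bound over types give
$$\mathbb P(\mathcal G_j\text{ holds and the third condition of }\mathcal G_{j-1}\text{ fails})\le n^{\alpha_1+\alpha_2+1}(5/n)^K=O(n^{-2}).$$
There are no traps for the last stage. Also, local tameness of the full graph passes to every $G_j$. By Lemmas A.1 and A.3,
$$\mathbb P(\mathcal G_0^c)\le o(1)+C\sum_j\big(T_j^3/n+n^{-1/2}\big)=o(1).$$
A good restart exists w.h.p. by Lemma A.4. The first good one is independent of reserve 0 given $\mathcal D_0$. By (12), it is winning w.h.p. ∎

**Lemma A.8.** *If $\varepsilon_0$ is small, then w.h.p. all estimates on the last reserve are accurate to $1/8$.*

*Proof.* An *address* specifies a restart and, at each later stage, a part, a dictionary index and a noisy copy. It defines inputs $Y^{(1)},\dots,Y^{(j_*)}$, whether or not the search follows it. There are at most $\exp(Cn/T_0^3+C\log^2n)$ addresses.

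Fix an address, and let $Y^\Theta$ denote a fresh input of type $\Theta$. We claim that every nonnegative $\mathcal D_j$-measurable random function $f$ satisfies
$$\mathbb Ef(Y^{(j+1)})\le n^{\alpha_1(j+1)}\max_\Theta\mathbb Ef(Y^\Theta).\tag{13}$$
For $j=0$, condition on $\mathcal D_0$ and the restart. Then $Y^{(1)}$ has the law of some type, and we sum over all types. For $j\ge1$, the input $Y^{(j+1)}$ is a $\mathcal D_{j-1}$-measurable function of $Y^{(j)}$. The induction hypothesis replaces $Y^{(j)}$ by a fresh input, and the argument for $j=0$ then applies.

Take $j=j_*-1$. Let $f$ indicate that the output is regular and one of its final estimates errs by more than $1/8$. For a fresh input, this has probability at most $Ce^{-cn}$, because $T_{j_*}<2T_*$. Neither constant depends on $\varepsilon_0$. For small $\varepsilon_0$, this bound absorbs both the factor in (13) and the number of addresses. ∎

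By Lemma A.7, some final vector has $|[x]|_J^2\ge(1-\delta)^2\ge3/4$. By Lemma A.8, the selected vector has $|[x]|_J^2\ge1/2$. Its profile therefore has variance at least $1/2$, so its averages over some two communities differ by at least $1/2$. After the random rounding, the advantage is w.h.p. at least
$$\frac1{4\tau_{j_*}}-o(1)\ge\frac1{10T_*}.$$
This proves Theorem 5.1. Corollary 5.2 follows because $e^{C\varepsilon^3n}=n^{O(1)}$ in the stated window. ∎
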